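\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry,amsmath,amssymb,amsthm,booktabs,array,enumitem,algorithm,algpseudocode}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\S}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Otilde}{\widetilde{O}}
\newcommand{\pihat}{\widehat{\pi}}
\newcommand{\lo}{\underline{\rho}}
\newcommand{\up}{\overline{\rho}}
\newcommand{\spn}[1]{\Vert #1\Vert_{\textnormal{span}}}
\newcommand{\infn}[1]{\Vert #1\Vert_{\infty}}

\title{Coarse Models Suffice: Span-Agnostic Average-Reward RL\\ on General State Spaces at a Near-Parametric Rate}
\author{Claude}
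\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider average-reward Markov decision processes (MDPs) with a simulator, finitely many actions and an arbitrary state space. Reducing such a problem to a tabular or linear one ordinarily requires a model accurate to order $\varepsilon/H$, where $\varepsilon$ is the target suboptimality and $H$ is the unknown span of the optimal bias. We prove that \emph{constant} accuracy is enough. Given a coarse model built on $K$ state-action pairs, our algorithm estimates the optimal gain and plans $\varepsilon$-optimally with a number of samples polynomial in $K$, $H$ and $1/\varepsilon$, for every $\varepsilon>0$. It does not know $H$, certifies its output, and satisfies an oracle inequality. The exponent of $H/\varepsilon$ tends to $2$ as the constant decreases, and it is optimal up to a constant factor in general. It follows that every MDP on a compact space whose kernel is continuous in total variation and whose optimal bias is bounded can be solved at a rate arbitrarily close to $N^{-1/2}$, whatever its dimension or smoothness and with no prior knowledge. For policies that must act without the simulator, we obtain universal consistency, and we adapt to unknown span and unknown smoothness simultaneously with an exponent arbitrarily close to the minimax one.
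\end{abstract}

\section{Introduction}

Average-reward reinforcement learning (RL) with a simulator is well understood in tabular MDPs. With $S$ states, $A$ actions and optimal bias span $H$, finding an $\varepsilon$-optimal policy takes $\widetilde\Theta(SAH/\varepsilon^2)$ samples \citep{wang2022,zc2024}. \citet{zc2025} showed that this rate is attainable without knowing $H$. Their algorithms certify their own output, and one of them competes with every constant-gain policy at a price set by that policy's span. They ask how far these guarantees extend beyond the tabular setting.

The usual route to large state spaces is to solve a tabular or linear surrogate. If the surrogate's transitions are wrong by $\eta$ in total variation, its gain can be wrong by order $\eta H$, however many samples are collected. This has two consequences. The surrogate must be refined to accuracy $\varepsilon/H$, which takes $(H/\varepsilon)^d$ cells for a Lipschitz kernel in dimension $d$. Also, a certificate computed in the surrogate means little unless the approximation error is known at that fine scale, so knowledge of the span appears to be traded for knowledge of the smoothness. Planners that use no surrogate avoid both issues, but their cost is exponential in the horizon \citep{kmn2002}.

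We show that the surrogate never has to be refined. Once its error is below an absolute constant, unrelated to $H$ and $\varepsilon$, the simulator can remove the remaining error at polynomial cost. The coarse model is used only to predict the \emph{residual} of a value estimate, so that each layer of lookahead shrinks the error by a factor of order $\eta$. Logarithmically many layers then suffice, even though there is no discounting. We obtain the following results.
\begin{itemize}[itemsep=1pt]
\item A span-agnostic oracle inequality and a certified stopping rule on arbitrary state spaces, with no approximation error term (Theorems~\ref{thm:main} and~\ref{thm:eps}). They apply to state aggregation with constant error and to $d$-dimensional linear MDPs with misspecification of order $1/\sqrt d$.
\item A rate $N^{-1/(2+\xi)}$ from $N$ samples, for any fixed $\xi>0$, on all compact MDPs with a kernel continuous in total variation (Theorem~\ref{thm:univ}).
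\item Simultaneous adaptation to span and smoothness for policies that act without the simulator (Theorem~\ref{thm:alone}).
\item Lower bounds showing that our exponent has the right order, and that both adaptive sampling and simulator access at decision time are needed for these rates (Theorem~\ref{thm:lb}).
\end{itemize}

\subsection{Related Work}

Table~\ref{tab} summarizes the comparison. Since \citet{zc2025}, the tabular theory has been sharpened to constant factors \citep{zc2026a} and extended to model-free algorithms \citep{zc2026b}. These bounds grow with the number of states.

Aggregation \citep{whitt1978}, fitted value iteration \citep{ms2008} and least-squares methods with misspecified features \citep{lsw2020} have guarantees with an error floor, equal to the approximation error times a power of the horizon. Discretization removes the floor at the price of an exponent that grows with the dimension \citep{ct1991,sx2018}. Random discretization avoids this exponent \citep{rust1997,sz2001}, but it evaluates transition \emph{densities}, which a simulator does not provide. Sparse sampling \citep{kmn2002} and multilevel fixed-point methods \citep{bjkk2023} need only a simulator. The latter are polynomial in $1/\varepsilon$ at a fixed discount factor, with an exponent that grows with the horizon. The closest earlier result we know is operator splitting value iteration \citep{rakhsha2022}, which combines an approximate model with the true kernel and converges to the true value. Its convergence condition requires a model error of order one over the horizon.

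We borrow several ideas. Clipping the span is due to \citet{fruit2018}, and choosing the clipping level by comparing certified lower bounds is due to \citet{zc2025}. Our telescoping estimators are multilevel Monte Carlo estimators \citep{giles2008}, nested as in \citet{bjkk2023}. Splitting a compact operator into a finite-rank part and a small remainder is classical for linear integral equations and underlies two-grid methods \citep{atkinson1997}. Aggregation of residuals was used by \citet{bc1989} to accelerate dynamic programming in finite MDPs with a known kernel. What we add is a representation of the nonlinear iterates that can be evaluated at any state, to any accuracy, without a fine grid.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{p{0.25\textwidth}p{0.23\textwidth}p{0.29\textwidth}c}
\toprule
Reference & Structure & Samples & Error floor\\
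\midrule
\citet{zc2025} & Tabular & $SAH/\varepsilon^2$ & No\\
\citet{kmn2002} & None & Exponential in the horizon & No\\
\citet{sx2018} & Lipschitz on $[0,1]^d$ & $\varepsilon^{-(d+3)}$ at a fixed horizon & No\\
\citet{lsw2020} & Misspecified linear & Polynomial & Yes\\
\midrule
Theorem~\ref{thm:eps} & Coarse model & $K^2\tau^{-2}\,O(H/\varepsilon)^{p}$ & No\\
Theorem~\ref{thm:univ} & Continuous, compact & $(H/\varepsilon)^{2+\xi}$ & No\\
Theorem~\ref{thm:alone} (stand-alone) & $\beta$-smooth, $\beta$ unknown & $(H/\varepsilon)^{2+\xi+d/\beta}$ & No\\
\bottomrule
\end{tabular}
\caption{\textbf{Guarantees with sample access}, up to logarithmic factors and for $H\ge1$. Rows two to four concern discounted problems. The exponent $p$ is given in~\eqref{eq:p} and does not depend on $H$. The last two rows hold beyond a sample size that depends on the modulus of continuity.}
\label{tab}
\end{table}

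\section{Problem Setup}

The state space $\S$ is an arbitrary measurable space and the action set $\A$ has $2\le A<\infty$ elements. The reward $r:\S\times\A\to[0,1]$ is known and the kernel $P$ is unknown. A simulator returns an independent sample from $P(\cdot\mid x)$ at any pair $x=(s,a)$, which may be chosen adaptively. All functions are measurable. For bounded $f:\S\to\R$ we write $Pf(x)=\int f\,dP(\cdot\mid x)$, $\spn f=\sup f-\inf f$, and $\T f(s)=\max_a\{r(s,a)+Pf(s,a)\}$.

\textbf{Average-reward criterion~~}
The gain of a policy is $\rho^\pi(s)=\liminf_n\frac1n\E^\pi_s\sum_{t<n}r(S_t,A_t)$, and $\rho^\star=\sup_\pi\rho^\pi$. Inequalities between functions hold at every state, and $\pi$ is $\varepsilon$-optimal if $\rho^\pi\ge\rho^\star-\varepsilon$. A \emph{subsolution} is a pair $(g,h)$, with $g\in\R$ and $h$ bounded, such that $g+h\le\T h$. The gain and bias of any stationary policy form a subsolution, provided the gain is constant and the bias is bounded. We say that the MDP \emph{has span at most $H$} if $g+h^\star=\T h^\star$ for some $g\in\R$ and some $h^\star$ with $\spn{h^\star}\le H$. In that case $\rho^\star=g$.

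Every policy we output is stationary. A \emph{planner}, as in \citet{kmn2002}, is a stationary randomized policy that chooses its action using fresh simulator calls. A \emph{stand-alone} policy makes no such calls.

\textbf{Coarse models~~}
Our structural assumption is that one-step expectations can be predicted crudely from their values at a few pairs.

\begin{defn}\label{def:coarse}
A \emph{coarse model} with error $\eta$ and tolerance $\tau\in(0,1]$ consists of \emph{anchors} $x_1,\dots,x_K\in\S\times\A$ and a known map $\W$ from $\R^K$ to bounded functions on $\S\times\A$ such that, for all $f:\S\to[-1,1]$ and $y\in\R^K$,
\[
\max_k|y_k-Pf(x_k)|\le\tau\quad\Longrightarrow\quad\infn{\W(y)-Pf}\le\eta .
\]
\end{defn}

We assume $0<\eta\le1/16$ throughout. Two examples are verified in Appendix~\ref{app:ex}.
\begin{itemize}[itemsep=1pt]
\item \emph{Aggregation with error $\zeta$.} A known map $\phi$ assigns each pair to an anchor, and $\TV(P(\cdot\mid x),P(\cdot\mid x_{\phi(x)}))\le\zeta$ for all $x$. This gives $\eta=3\zeta$ and $\tau=\zeta$.
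\item \emph{Linear MDPs with misspecification $\zeta$.} There are known bounded features $\phi(x)\in\R^d$ such that each $f:\S\to[-1,1]$ has a $\theta$ with $\infn{Pf-\phi^\top\theta}\le\zeta$. This gives $K=\Otilde(d)$, $\eta=5\sqrt d\,\zeta$ and $\tau=\zeta$.
\end{itemize}
Nothing is assumed below the scale $\zeta$. In particular the kernel need not be continuous.

\section{Main Results}

Our algorithms and bounds use the quantities
\begin{equation}\label{eq:p}
b=\lfloor\log_2(1/\eta)\rfloor-2,\quad q=\lceil\log_2A\rceil+1,\quad n_k=1152\,q\,k^24^k,\quad p=2+\frac{\log_2(2^{15}Aqb^3)}{b}.
\end{equation}
Thus $p=O\big(1+\frac{\log A}{\log(1/\eta)}\big)$, and $p\to2$ as $\eta\to0$. We have not optimized the constants.

\subsection{Corrected Value Iteration and an Oracle Inequality}

Fix an integer $J\ge3$, which sets the accuracy $\Delta=2^{-J}$. We represent a value function by $J+1$ randomized procedures of increasing cost and precision, each of which reads a random tree.

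A \emph{level-$j$ tree} rooted at $s$ is defined recursively. For each action $a$ and each $1\le i\le j-b$ it contains a batch $B_{a,i}$ of $n_{j-i}$ independent samples from $P(\cdot\mid s,a)$. Each sample in $B_{a,i}$ is the root of two further independent trees, of levels $i$ and $i-1$. For $j\le b$ the tree is just its root.

A \emph{ladder} is a list $U=(U^0,\dots,U^J)$ in which $U^j$ is a $[0,1]$-valued function of a level-$j$ tree and $U^0=0$. We write $U^j(s)$ for the value on a tree rooted at $s$, and $u^j(s)$ for its expectation over a fresh tree. The ladder \emph{represents} the function $u=u^J$.

A \emph{backup} takes a ladder $U$, a span level $M$, and a table $y=(y^0,\dots,y^{J-1})$ of vectors in $\R^K$. It produces a new ladder $U_+$ by setting, for $0\le\ell<J$ and $1\le j\le J$,
\begin{align}
w^\ell&=2^{1-\ell}\,\W(y^\ell),\qquad \kappa=\inf_s\max_aw^0(s,a)-2\eta,\label{eq:w}\\
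Q^j(s,a)&=\frac{r(s,a)}M+w^{(j-b)_+}(s,a)+\sum_{i=1}^{j-b}\frac1{n_{j-i}}\sum_{S'\in B_{a,i}}\big(U^i(S')-U^{i-1}(S')\big),\label{eq:Q}\\
U_+^j(s)&=\Big[\max_aQ^j(s,a)-\kappa\Big]_0^1 ,\label{eq:U}
\end{align}
where $[\cdot]_0^1$ is projection onto $[0,1]$. The table will be chosen so that $w^\ell$ is the coarse model's prediction of $P(u-u^\ell)$. Algorithm~\ref{alg} iterates this backup.

\begin{algorithm}[t]
\caption{Corrected Value Iteration}\label{alg}
\begin{algorithmic}[1]
\Require Coarse model, integer $J\ge3$, failure probability $\delta$
\State Set $\Delta=2^{-J}$, $T=2^{J-3}$, $m=\lceil16/\tau^2\rceil$, $R=\lceil16KJ^2\log(5/\tau)+8\log(1/\delta)\rceil$
\State For each $k\le K$ and $0\le\ell<J$, draw $R$ groups of $m$ independent records. A record is a sample $S'\sim P(\cdot\mid x_k)$ together with a level-$J$ tree and a level-$\ell$ tree rooted at $S'$ \label{ln:data}
\For{$M=2,4,\dots,2^J$}
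\State Let $U_0$ be the zero ladder
\For{$t=0,\dots,T-1$}
\State For each $(k,\ell)$, average $2^{\ell-1}(U_t^J(S')-U_t^\ell(S'))$ within each group. Let $y^\ell_{t,k}$ be the point of $\tau\mathbb Z\cap[-2,2]$ nearest to the median of these $R$ averages \label{ln:y}
\State Apply the backup \eqref{eq:w}--\eqref{eq:U} to $(U_t,M,y_t)$ to obtain $w_t$, $\kappa_t$, $Q_t$ and $U_{t+1}$
\EndFor
\State Set $\bar\kappa=\frac1T\sum_{t<T}\kappa_t$, offsets $o_t=\sum_{t'<t}(\kappa_{t'}-\bar\kappa)$, and $\lo_M=M(\bar\kappa-6\Delta)$
\State If $\spn{\max_aw^0_t(\cdot,a)}+4\eta+\frac1M\le1$ for all $t<T$, set $\up_M=M(\bar\kappa+9\Delta)$. Otherwise set $\up_M=1$ \label{ln:test}
\State Let $\pi_M$ be the planner that draws $16J$ fresh level-$J$ trees at the current state $s$ and plays an action maximizing $\max_{t<T}\{\operatorname{median}Q_t^J(s,a)+o_t\}$, with medians taken over these trees
\EndFor
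\State \Return $\lo=\max\{0,\max_M\lo_M\}$, $\up=\min\{1,\min_M\up_M\}$, and $\pihat=\pi_M$ for an $M$ maximizing $\lo_M$
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:main}
Given a coarse model, Algorithm~\ref{alg} uses at most $3KJRm\,2^{pJ}=\Otilde(K^2\tau^{-2}\Delta^{-p})$ samples, and $\pihat$ uses at most $16J\Delta^{-p}$ samples per decision. With probability at least $1-\delta$ the following hold.
\begin{enumerate}[label=(\roman*),nosep]
\item $\lo\le\rho^{\pihat}\le\rho^\star\le\up$.
\item $\lo\ge g-60(\spn h+1)\Delta$ for every subsolution $(g,h)$.
\item If the MDP has span at most $H$, then $\up-\lo\le240(H+1)\Delta$.
\end{enumerate}
\end{thm}

For a budget of $N$ samples, take the largest affordable $J$. Part (ii) then gives
\[
\rho^{\pihat}\ \ge\ \sup_{\pi:\ \rho^\pi\text{ constant}}\bigg\{\rho^\pi-(\spn{h^\pi}+1)\cdot\Otilde\Big(\Big(\frac{K^2}{\tau^2N}\Big)^{1/p}\Big)\bigg\},
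\]
where $h^\pi$ is the bias of $\pi$. This has the form of the oracle inequality of \citet{zc2025}. The state space does not appear, and there is no term $\eta\spn{h^\pi}$. Parts (i) and (ii) need neither a communication assumption nor the existence of an optimal bias.

The algorithm makes $JT$ passes over its data. Its only operation on the whole state space is to find the range of the explicit function $\max_aw^0(\cdot,a)$. This uses no samples, and for state aggregation it is a scan over the cells.

\subsection{Fixed-$\varepsilon$ Setting}

Given a target $\varepsilon\in(0,1]$, run Algorithm~\ref{alg} for $J=3,4,\dots$ with failure probabilities $\delta/J^2$, and stop as soon as $\up-\lo\le\varepsilon$.

\begin{thm}\label{thm:eps}
Given a coarse model, with probability at least $1-\delta$ the following hold. If the procedure stops, then $\pihat$ is $\varepsilon$-optimal and $[\lo,\up]$ contains $\rho^\star$. If the MDP has span at most $H$, then it stops after
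\[
\Otilde\bigg(\frac{K^2}{\tau^2}\Big(\frac{480(H+1)}{\varepsilon}\Big)^{p}\bigg)\quad\text{samples.}
\]
\end{thm}

For a fixed number of actions, an aggregation with error $1/48$, or a linear model with misspecification $1/(80\sqrt d)$, therefore yields every accuracy at polynomial cost.

These two conclusions also hold for $\gamma$-discounted MDPs with an initial state $s_0$. Replace $P$ by $\gamma P+(1-\gamma)\delta_{s_0}$. The gain of a stationary policy becomes $(1-\gamma)V^\pi_\gamma(s_0)$, the optimal discounted value function serves as $h^\star$, and both examples are preserved after appending a constant feature.

\subsection{Continuous MDPs without Prior Knowledge}

Call an MDP \emph{continuous} if $\S$ is a compact metric space and each map $s\mapsto P(\cdot\mid s,a)$ is continuous in total variation. This holds, for instance, when the kernel has a density that is continuous in $s$. Every sufficiently fine net is then a coarse model, and the required fineness does not change with $\varepsilon$ or $H$.

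\begin{thm}\label{thm:univ}
Fix $\S$, $\A$ and $\xi>0$. There is an algorithm, given only $r$ and a budget $N$, with the following property. For every continuous MDP there is an $N_0$, depending on the MDP only through its modulus of continuity, such that for $N\ge N_0$, with probability at least $1-N^{-2}$, the output planner and bounds satisfy $\lo\le\rho^{\pihat}\le\rho^\star\le\up$ and
\[
\lo\ge g-(\spn h+1)N^{-1/(2+\xi)}\quad\text{for every subsolution }(g,h).
\]
If the MDP has span at most $H$, then also $\up-\lo\le(H+1)N^{-1/(2+\xi)}$. If $\rho^\star$ is constant, then $\lo\to\rho^\star$ almost surely, whether or not there is a bounded optimal bias.
\end{thm}

Dimension and smoothness thus have no effect on the exponent for estimating the optimal gain or for planning. They do affect the cost of storing a good decision for every state in advance. Let $\S=[0,1]^d$, and call the MDP \emph{$(\beta,\Lambda)$-smooth} if $Pf(\cdot,a)$ has H\"older $C^\beta$ norm at most $\Lambda$ for all $a$ and all $f:\S\to[-1,1]$. Any $\beta>0$ is allowed.

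\begin{thm}\label{thm:alone}
Let $\S=[0,1]^d$. There are algorithms that output deterministic stand-alone policies, know none of $\beta,\Lambda,H$, and have the following guarantees.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item The first is given a coarse model, $\varepsilon$ and $\delta$. With probability at least $1-\delta$, any policy it returns is $\varepsilon$-optimal, and on a $(\beta,\Lambda)$-smooth MDP with span at most $H$ it returns after $\Otilde\big(((H+1)/\varepsilon)^{p+d/\beta}\big)$ samples. The hidden constant depends on $d,\beta,\Lambda,p,K,\tau$.
\item The second is given only $r$, $\xi>0$ and $N$. On a $(\beta,\Lambda)$-smooth MDP with span at most $H$, for $N\ge N_0(d,A,\beta,\Lambda,\xi)$ and with probability at least $1-N^{-2}$, its suboptimality is at most $(H+1)N^{-1/(2+\xi+d/\beta)}$. On every continuous MDP with constant $\rho^\star$, its suboptimality tends to zero almost surely.
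\end{enumerate}
\end{thm}

The stopping rule in (a) is valid with no smoothness at all, yet it stops early when smoothness is present. By contrast, in nonparametric estimation from passive data, valid confidence intervals generally cannot adapt to smoothness \citep{low1997}.

\subsection{Lower Bounds}

\begin{thm}\label{thm:lb}
Let $0<\zeta\le1/2$ and $H\ge2$. Parts (a) and (b) concern finite MDPs with span at most $H$ and a known aggregation with two anchors and error $\zeta$. Algorithms must succeed with probability $2/3$ on each such MDP.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item Estimating $\rho^\star$ within $\varepsilon<1/6$ requires at least $\frac1{3A}\big(\frac H{6\varepsilon}\big)^{\log A/\log(1/\zeta)}$ samples.
\item If the queried pairs are chosen before any sample is seen, then no number of samples independent of $|\S|$ suffices to estimate $\rho^\star$ within $\varepsilon<\frac{\zeta H}{2(1+\zeta H)}$.
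\item For all $d$ and $\beta$ there is $c>0$ such that any algorithm that outputs a stand-alone stationary policy from $N$ adaptive samples has expected suboptimality at least $cN^{-1/(2+d/\beta)}$ on some $(\beta,2)$-smooth MDP with two actions and span at most $2$.
\end{enumerate}
\end{thm}

Estimating the bias of a coin already costs $\varepsilon^{-2}$ samples. Together with (a), this shows that the best exponent for aggregation is $\Theta(1+\log A/\log(1/\zeta))$, which is the order of $p$. Part (b) shows that the error floor $\zeta H$ is real under the non-adaptive sampling that suffices for tabular MDPs. Part (c) shows that the exponent in Theorem~\ref{thm:alone}(b) is optimal up to $\xi$, and that Theorem~\ref{thm:univ} needs a planner.

\section{Proof Sketches}

\subsection{Proof sketch for Theorems~\ref{thm:main} and~\ref{thm:eps}}

We want to run about $H/\varepsilon$ steps of value iteration with error about $\varepsilon$ per step. Let $u$ be the current iterate, scaled to $[0,1]$, and let $u^\ell$ be a cheaper version with error of order $2^{-\ell}$. We split
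\[
Pu=\underbrace{Pu^\ell}_{\text{sampled at the queried state}}+\underbrace{P(u-u^\ell)}_{\text{predicted by the coarse model}} .
\]
The second term is predicted with error of order $\eta2^{-\ell}$. So a cheap version of the current iterate yields a version of the next iterate that is $b$ bits more precise. Evaluating level $J$ at time $t$ calls levels at most $J-b$ at time $t-1$, then levels at most $J-2b$ at time $t-2$, and so on. The recursion ends after $J/b$ steps, however large $t$ is. All information from earlier times is carried by the stored corrections $w^\ell$.

Sampling the first term directly at every depth would cost a quasi-polynomial amount. The telescoping sum in \eqref{eq:Q} spends few samples on expensive levels, and this brings the cost of level $j$ down to $2^{pj}$.

The coarse model's error is relative to the size of its input, so the iterates must have controlled span. The projection in \eqref{eq:U} enforces this. It can only lower the exact backup, so the lower bound is valid for every $M$. It never cuts below a comparator whose span is small compared with $M$, which gives the oracle inequality. Line~\ref{ln:test} verifies that the exact backup was never clipped, which gives the upper bound.

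Finally, a ladder depends only on its last $J$ tables. A union bound over their possible values lets us use one dataset for all iterations.

\subsection{Proof sketch for Theorems~\ref{thm:univ} and~\ref{thm:alone}}

A net with $\log N$ points is eventually a coarse model and costs only logarithmic factors. To obtain a stand-alone policy, we evaluate the planner's scores on a grid and interpolate once, after value iteration has finished. The interpolation error is therefore never propagated through the iterations. The right grid is unknown, so we try grids in order of cost and certify each candidate policy with Algorithm~\ref{alg} itself.

\section{Conclusion}

With a simulator, a model of constant accuracy is enough for span-agnostic, certified average-reward planning at any accuracy and at polynomial cost. On continuous MDPs this gives a near-parametric rate with no prior knowledge. Our bounds are not minimax in every parameter. As $\eta\to0$ their dependence on $K$, $H$ and $\varepsilon$ approaches $K^2H^2/\varepsilon^2$, whereas the tabular rate suggests $KH/\varepsilon^2$. Closing this gap is open, as is treating continuous action spaces.

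\appendix

\section{Additional Notation and Guide to Appendices}

Let $\T_Mf=\max_a\{r/M+Pf\}=\T(Mf)/M$. This operator is monotone and commutes with adding constants, so it is nonexpansive in both $\infn\cdot$ and $\spn\cdot$. For a random variable $Z$ we write $\Vert Z\Vert_q=(\E|Z|^q)^{1/q}$. Our $q$ satisfies $q\ge2$ and $A^{1/q}\le2$. We use three standard facts.
\begin{enumerate}[label=(F\arabic*),itemsep=1pt]
\item Independent centered random variables satisfy $\Vert\sum_iZ_i\Vert_q^2\le(q-1)\sum_i\Vert Z_i\Vert_q^2$ \citep[Theorem 2.1]{rio2009}.
\item If each of $R$ independent trials fails with probability at most $1/4$, then more than half succeed except with probability $e^{-R/8}$. This is Hoeffding's inequality.
\item If $\pi$ is stationary, $h$ is bounded and $g+h(s)\le\E_{a\sim\pi(s)}(r+Ph)(s,a)$ for all $s$, then $\rho^\pi\ge g$. This follows by telescoping. In particular every subsolution has $g\le1$.
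\end{enumerate}
Appendix~\ref{app:pf} proves the upper bounds. Appendix~\ref{app:ex} verifies the two examples of coarse models and proves Theorem~\ref{thm:lb}.

\section{Proofs of Main Theorems}\label{app:pf}

\subsection{Proof of Theorem~\ref{thm:main}}

We first bound the size of the trees. We then show that each backup is accurate, and finally deduce the bounds on the gain.

\begin{lem}\label{lem:cost}
A level-$j$ tree contains at most $2^{pj}$ samples.
\end{lem}
\begin{proof}
The number of samples satisfies $c_j=A\sum_{i=1}^{j-b}n_{j-i}(1+c_i+c_{i-1})$, with $c_j=0$ for $j\le b$. By induction and $p\ge2$ we have $1+c_i+c_{i-1}\le2\cdot2^{pi}$. Put $Z=2^{15}Aqb^3$, so that $2^{p-2}=Z^{1/b}$. Then
\[
\frac{c_j}{2^{pj}}\le2304\,Aq\sum_{k\ge b}k^2Z^{-k/b}\le2304\,Aq\,b^3\sum_{l\ge1}(l+1)^2Z^{-l}\le2304\,Aq\,b^3\cdot\frac8Z\le1 .
\]
The second inequality groups the terms with $lb\le k<(l+1)b$. The third uses $(l+1)^2\le4^l$ and $Z\ge8$.
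\end{proof}

Call a ladder \emph{accurate} if there is a function $\bar u$ with $\Vert U^j(s)-\bar u(s)\Vert_q\le2^{-j}$ for all $s$ and all $0\le j\le J$. The zero ladder is accurate. Call a table $y$ \emph{good for $U$} if $|y_k^\ell-2^{\ell-1}P(u-u^\ell)(x_k)|\le\tau$ for all $k$ and $\ell$. In both definitions the ladder is held fixed and expectations are over fresh trees.

\begin{lem}\label{lem:backup}
Suppose $U$ is accurate and $y$ is good for $U$. Then $U_+$ is accurate, and
\begin{gather}
\infn{w^0-Pu}\le2\eta,\label{eq:b1}\\
\Big\Vert\max_a\big|Q^j(s,a)-(r/M+Pu)(s,a)\big|\Big\Vert_q\le2^{-j}\quad\text{for all $s$ and $1\le j\le J$},\label{eq:b2}\\
0\le\inf(\T_Mu-\kappa)\le4\eta+\tfrac1M,\qquad\sup(\T_Mu-\kappa)\le\spn{\max_aw^0(\cdot,a)}+4\eta+\tfrac1M,\label{eq:b3}\\
\infn{u_+-\min\{\T_Mu-\kappa,\,1\}}\le\Delta.\label{eq:b4}
\end{gather}
\end{lem}
\begin{proof}
Accuracy gives $\infn{u-u^\ell}\le2^{-J}+2^{-\ell}\le2^{1-\ell}$. Definition~\ref{def:coarse}, applied to $f=2^{\ell-1}(u-u^\ell)$, therefore yields
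\begin{equation}\label{eq:werr}
\infn{w^\ell-P(u-u^\ell)}\le2^{1-\ell}\eta .
\end{equation}
Since $u^0=0$, the case $\ell=0$ is \eqref{eq:b1}. Hence $\T_Mu-\max_aw^0$ takes values in $[-2\eta,2\eta+1/M]$, and \eqref{eq:b3} follows from the definition of $\kappa$.

Fix $j$ and let $\ell=(j-b)_+$. The double sum in \eqref{eq:Q} has mean $Pu^\ell(s,a)$, because its expectation telescopes. By \eqref{eq:werr} and $\eta\le2^{-b-2}$,
\[
\big|\E Q^j(s,a)-(r/M+Pu)(s,a)\big|\le2^{1+b-j}\eta\le2^{-j-1}.
\]
Conditioning on $S'$ shows that each difference $U^i(S')-U^{i-1}(S')$ has $L^q$ norm at most $3\cdot2^{-i}$. After centering, its norm is at most $6\cdot2^{-i}$. The differences are independent, so (F1) gives
\[
\Vert Q^j(s,a)-\E Q^j(s,a)\Vert_q^2\le q\sum_{i=1}^{j-b}\frac{36\cdot4^{-i}}{n_{j-i}}\le\frac{4^{-j}}{32}\sum_{k\ge1}\frac1{k^2}\le4^{-j-2}.
\]
Taking the maximum over $A$ actions multiplies this $L^q$ bound by at most $A^{1/q}\le2$. Adding the bias proves \eqref{eq:b2}.

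Let $\bar u_+=[\T_Mu-\kappa]_0^1$, which equals $\min\{\T_Mu-\kappa,1\}$ by \eqref{eq:b3}. Maximization and projection are $1$-Lipschitz, so \eqref{eq:b2} gives $\Vert U_+^j(s)-\bar u_+(s)\Vert_q\le2^{-j}$ for $j\ge1$. The case $j=0$ holds because $\bar u_+\in[0,1]$. Thus $U_+$ is accurate, and taking expectations at $j=J$ gives \eqref{eq:b4}.
\end{proof}

\begin{lem}\label{lem:event}
With probability at least $1-\delta$, for every $M$, all the ladders $U_0,\dots,U_T$ are accurate and each $y_t$ is good for $U_t$.
\end{lem}
\begin{proof}
First fix an accurate ladder $U$ that does not depend on the data, and fix $(k,\ell)$. On one record, $2^{\ell-1}(U^J(S')-U^\ell(S'))$ has mean $2^{\ell-1}P(u-u^\ell)(x_k)\in[-1,1]$ and second moment at most $1$. By Chebyshev's inequality, a group average is within $\tau/2$ of this mean with probability at least $3/4$. By (F2), the median is within $\tau/2$ except with probability $e^{-R/8}$. Rounding then adds at most $\tau/2$.

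Let $\mathcal U$ be the set of ladders obtained from the zero ladder by at most $J$ backups, with a common $M\in\{2,4,\dots,2^J\}$ and with tables whose entries lie in $\tau\mathbb Z\cap[-2,2]$. This set does not depend on the data, and
\[
KJ\,|\mathcal U|\le KJ\cdot J(J+1)(5/\tau)^{KJ^2}\le(5/\tau)^{2KJ^2}.
\]
By a union bound and the choice of $R$, with probability at least $1-\delta$ the rule in line~\ref{ln:y} produces a good table for every accurate ladder in $\mathcal U$.

Level $j$ of $U_{t+1}$ depends only on $M$, on $y_t$, and on levels at most $j-1$ of $U_t$. Level $0$ is always zero. Hence $U_t$ equals the ladder obtained from the zero ladder by applying only its last $\min\{t,J\}$ backups, so $U_t\in\mathcal U$. The claim follows by induction on $t$, using Lemma~\ref{lem:backup}.
\end{proof}

For the next three lemmas we work on the event of Lemma~\ref{lem:event} and fix $M$. Let $u_t$ be the function represented by $U_t$, let $\Sigma_t=\sum_{t'<t}\kappa_{t'}$, and note that $1/T=8\Delta$. Define
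\[
v_t=u_t+o_t,\qquad z=\max_{t<T}v_t,\qquad G=\max_{t<T}\,(r/M+Pv_t).
\]
Each $v_t$ has span at most $1$, so $\spn z\le1$.

\begin{lem}\label{lem:lower}
If a stationary policy $\pi$ satisfies $\E_{a\sim\pi(s)}G(s,a)\ge\max_aG(s,a)-\lambda$ for all $s$, then
\begin{equation}\label{eq:sub}
M(\bar\kappa-\Delta-\lambda)+Mz(s)\le\E_{a\sim\pi(s)}\big(r+P(Mz)\big)(s,a)\quad\text{for all }s.
\end{equation}
The planner $\pi_M$ satisfies this hypothesis with $\lambda=5\Delta$. In particular $\rho^{\pi_M}\ge\lo_M$.
\end{lem}
\begin{proof}
By \eqref{eq:b4}, $v_{t+1}\le\T_Mv_t-\bar\kappa+\Delta$. Since $o_0=o_T=0$, we have $v_0=0\le u_T=v_T$. Therefore
\[
z\le\max_{t<T}v_{t+1}\le\max_{t<T}\T_Mv_t-\bar\kappa+\Delta=\max_aG(\cdot,a)-\bar\kappa+\Delta .
\]
Combining this with $G\le r/M+Pz$ gives \eqref{eq:sub}.

Fix $s$ and $t$. By \eqref{eq:b2} and Markov's inequality, with probability at least $3/4$ a fresh tree gives $|Q_t^J(s,a)-(r/M+Pu_t)(s,a)|\le2\Delta$ for all $a$. By (F2) and a union bound over $t$, all the planner's scores are within $2\Delta$ of $G(s,\cdot)$, except with probability $Te^{-2J}\le\Delta/2$. When they are, the chosen action loses at most $4\Delta$. In any case it loses at most $1+1/M\le2$. So $\lambda=5\Delta$ is valid, and (F3) gives the last claim.
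\end{proof}

\begin{lem}\label{lem:oracle}
If $(g,h)$ is a subsolution and $M\ge2(\spn h+1)$, then $M\bar\kappa\ge g-9M\Delta$.
\end{lem}
\begin{proof}
Normalize $\sup h=0$ and set $\psi_t=(h+tg)/M-\Sigma_t-t\Delta$. We show by induction that $u_t\ge\psi_t$. This holds at $t=0$. If it holds at $t$, then monotonicity and the subsolution property give
\[
\T_Mu_t-\kappa_t\ge\psi_{t+1}+\Delta .
\]
By \eqref{eq:b3}, the infimum of the right side is at most $\frac14+\frac1M$. Its supremum is thus at most $\frac14+(\spn h+1)/M\le1$. Hence $\min\{\T_Mu_t-\kappa_t,1\}\ge\psi_{t+1}+\Delta$, and \eqref{eq:b4} gives $u_{t+1}\ge\psi_{t+1}$.

At $t=T$ we obtain $1\ge\sup\psi_T=T(g/M-\bar\kappa-\Delta)$, which rearranges to the claim.
\end{proof}

\begin{lem}\label{lem:upper}
We have $\rho^\star\le\up_M$. If the MDP has span at most $H$ and $M\ge8(H+1)$, then the test in line~\ref{ln:test} is passed.
\end{lem}
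\begin{proof}
If the test holds at all times before $t$, then \eqref{eq:b3} shows that the minimum with $1$ in \eqref{eq:b4} has no effect at those times. By nonexpansiveness,
\begin{equation}\label{eq:track}
\infn{u_t+\Sigma_t-\T^t0/M}\le t\Delta .
\end{equation}
If the whole test is passed, this gives $\T^T0\le M(1+T\bar\kappa+T\Delta)=T\up_M$. Every policy then earns at most $T\up_M$ in expectation in each block of $T$ steps, so $\rho^\star\le\up_M$. If the test fails, then $\up_M=1$.

For the second claim, $\T^th^\star=h^\star+t\rho^\star$ and nonexpansiveness give $\spn{\T^t0}\le2H$. Suppose the test holds at all times before some $t<T$. Then \eqref{eq:track} gives $\spn{u_t}\le2H/M+1/4$. By \eqref{eq:b1},
\[
\spn{\max_aw_t^0(\cdot,a)}+4\eta+\frac1M\le\spn{u_t}+8\eta+\frac1M\le\frac{2H+1}M+\frac34\le1 .
\]
So the test holds at time $t$, and the claim follows by induction.
\end{proof}

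\begin{proof}[Proof of Theorem~\ref{thm:main}]
The sample counts follow from Lemma~\ref{lem:cost}, since there are $KJRm$ records with at most $3\cdot2^{pJ}$ samples each. Part (i) follows from Lemmas~\ref{lem:lower} and~\ref{lem:upper}.

For (ii), let $M$ be the least power of two that is at least $2(\spn h+1)$. If $M\le2^J$, then Lemma~\ref{lem:oracle} gives $\lo\ge g-15M\Delta\ge g-60(\spn h+1)\Delta$. Otherwise $2(\spn h+1)\Delta>1$, and the claim follows from $\lo\ge0$ and $g\le1$.

For (iii), let $M$ be the least power of two that is at least $8(H+1)$. If $M\le2^J$, then Lemma~\ref{lem:upper} gives $\up-\lo\le15M\Delta\le240(H+1)\Delta$. Otherwise the claimed bound exceeds $1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:eps}}

Since $\sum_{J\ge3}J^{-2}<1$, with probability at least $1-\delta$ the conclusions of Theorem~\ref{thm:main} hold for every $J$. Part (i) gives correctness upon stopping. By part (iii), the procedure stops no later than the first $J$ with $2^J\ge240(H+1)/\varepsilon$. This $J$ satisfies $2^J\le480(H+1)/\varepsilon$, and summing the sample counts up to it gives the bound. \qed

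\subsection{Proof of Theorem~\ref{thm:univ}}

Choose $\zeta\le1/48$ so small that $\eta=3\zeta$ gives $p<2+\xi$. Fix a dense sequence in $\S$. At budget $N$, assign $(s,a)$ to $(s',a)$, where $s'$ is the point nearest to $s$ among the first $\lceil\log N\rceil$ points of the sequence, with ties broken by index. By compactness and uniform continuity, this is an aggregation with error $\zeta$ for all $N$ beyond a threshold determined by the modulus of continuity.

Run Algorithm~\ref{alg} with $K=A\lceil\log N\rceil$, $\delta=N^{-2}$ and the largest $J$ whose sample bound is at most $N$. Then $2^{pJ}\ge N/\operatorname{polylog}N$, so $240\Delta\le N^{-1/(2+\xi)}$ for large $N$. Theorem~\ref{thm:main} gives all the claims but the last.

Now let $\rho^\star$ be constant. By the Borel--Cantelli lemma, it suffices to show that every $g<\rho^\star$ belongs to a subsolution. The functions $f_n=\T^n0/n$ satisfy $\liminf_nf_n(s)\ge\rho^\star$ at each $s$, and
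\[
|f_n(s)-f_n(s')|\le\frac1n+\max_a\TV\big(P(\cdot\mid s,a),P(\cdot\mid s',a)\big).
\]
By compactness there is an $n$ with $\T^n0\ge ng$ everywhere. Let $h=\max_{0\le t<n}(\T^t0-tg)$. Then $\T h\ge g+\max_{1\le t\le n}(\T^t0-tg)\ge g+h$, because the term with $t=n$ dominates the term with $t=0$. \qed

\subsection{Proof of Theorem~\ref{thm:alone}}

Algorithm~\ref{alg} can \emph{certify} a given deterministic policy $\pi$: replace every maximum over actions at a state $s$ by evaluation at $\pi(s)$. The proof of Theorem~\ref{thm:main} applies unchanged, with $\T f(s)=(r+Pf)(s,\pi(s))$ and the same coarse model. It gives $\lo\le\rho^\pi$, together with part (ii) for the subsolutions of this operator.

Let $I_{i,k}$ be tensor-product Lagrange interpolation of degree $k\ge1$ on each dyadic cube of side $2^{-i}$. It uses at most $(k+1)^d2^{di}$ nodes. Its norm as a map from node values to functions, both in the supremum norm, is at most some $\lambda_k$ that depends only on $k$ and $d$. Put
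\[
e_{i,k}=\sup_{0\le f\le1}\max_a\infn{Pf(\cdot,a)-I_{i,k}Pf(\cdot,a)}.
\]
For a continuous MDP, $e_{i,1}\to0$ as $i\to\infty$. For a $(\beta,\Lambda)$-smooth MDP and $k=\lceil\beta\rceil$, Taylor's theorem gives $e_{i,k}\le C_{d,\beta}\Lambda2^{-i\beta}$, since $I_{i,k}$ reproduces polynomials of degree $k$.

A \emph{trial} with indices $(J,i,k)$ and parameter $\delta'$ has four steps, and draws fresh samples throughout.
\begin{enumerate}[nosep]
\item Run Algorithm~\ref{alg} with $(J,\delta')$, and record $\up$.
\item At each node draw $\lceil8\log(JT(k+1)^d2^{di}/\delta')\rceil$ level-$J$ trees. For each $M,t,a$, let $F_t(\cdot,a)$ be the vector of medians of $Q_t^J-r/M$ at the nodes.
\item For each $M$, let $\widetilde\pi_M$ be greedy for $\widetilde G=\max_{t<T}\{r/M+I_{i,k}F_t+o_t\}$. This policy is stand-alone.
\item Certify each $\widetilde\pi_M$ with $(J,\delta'/J)$. Keep the policy $\widetilde\pi$ with the largest certified bound $L$.
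\end{enumerate}

\begin{lem}\label{lem:trial}
Given a coarse model, with probability at least $1-3\delta'$ the following hold. The run in step 1 satisfies Theorem~\ref{thm:main}, $L\le\rho^{\widetilde\pi}$, and $L\ge g-C(\spn h+1)(\Delta+e_{i,k})$ for every subsolution $(g,h)$. Here $C$ depends only on $k$ and $d$.
\end{lem}
\begin{proof}
The event of Lemma~\ref{lem:event} in step 1 fails with probability at most $\delta'$, and the same bound holds for the union of the failure events in step 4. By \eqref{eq:b2}, Markov's inequality and (F2), every entry of every $F_t$ is within $2\Delta$ of $Pu_t$, except with probability $\delta'$. Then $\infn{\widetilde G-G}\le e_{i,k}+2\lambda_k\Delta$. So $\widetilde\pi_M$ satisfies the hypothesis of Lemma~\ref{lem:lower} with $\lambda=2e_{i,k}+4\lambda_k\Delta$.

Let $M$ be the least power of two that is at least $2(\spn h+1)$. If $M>2^J$, the claim is trivial for $C\ge2$. Otherwise \eqref{eq:sub} and Lemma~\ref{lem:oracle} show that $(g-10M\Delta-M\lambda,\,Mz)$ is a subsolution for $\widetilde\pi_M$, with span at most $M$. Its certified bound is therefore at least $g-10M\Delta-M\lambda-60(M+1)\Delta$.
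\end{proof}

Run the trials $(J,i,k)$, for $J\ge3$, $i\ge0$ and $k\ge1$, in nondecreasing order of the weight $\omega=pJ+di+k$. Give the $n$th trial $\delta'=\delta/(6n^2)$, so that Lemma~\ref{lem:trial} holds for all trials with probability at least $1-\delta$. Keep the smallest $\up$, the largest $L$, and the policy attaining it. The difference $\up-L$ always bounds the suboptimality of this policy.

There are $O(\omega^3)$ trials of weight at most $\omega$. By Lemma~\ref{lem:cost}, they use $K^2\tau^{-2}2^\omega$ samples in total, up to a polynomial in $\omega$ and $\log(1/(\tau\delta))$.

Suppose the MDP is $(\beta,\Lambda)$-smooth with span at most $H$. The trial $(J,\lceil J/\beta\rceil,\lceil\beta\rceil)$ has $e_{i,k}=O(2^{-J})$. Apply Lemma~\ref{lem:trial} to $(\rho^\star,h^\star)$ and use Theorem~\ref{thm:main}(iii). This shows that
\begin{equation}\label{eq:gap}
\up-L\le C'(H+1)2^{-J}\quad\text{once all trials of weight at most }(p+d/\beta)J+d+\lceil\beta\rceil\text{ are complete},
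\end{equation}
where $C'$ depends only on $d,\beta,\Lambda$.

For (a), stop when $\up-L\le\varepsilon$. The sample bound follows from \eqref{eq:gap}.

For (b), use the aggregation from the proof of Theorem~\ref{thm:univ}, set $\delta=N^{-2}$, and run trials until the budget is exhausted. All $(\beta,\Lambda)$-smooth MDPs share a modulus of continuity, so the aggregation is valid beyond a common threshold. The rate follows from \eqref{eq:gap} and $p<2+\xi$.

Finally, consider a continuous MDP with constant $\rho^\star$, and let $g<\rho^\star$. As shown in the proof of Theorem~\ref{thm:univ}, $g$ belongs to a subsolution. By Lemma~\ref{lem:trial}, a fixed trial $(J,i,1)$ with $J$ and $i$ large enough certifies a bound as close to $g$ as desired, or larger. That trial is completed for all large $N$, so the Borel--Cantelli lemma gives consistency. \qed

\section{Examples}\label{app:ex}

\subsection{Coarse models}

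For aggregation take $\W(y)(x)=y_{\phi(x)}$. Its error is at most $2\zeta+\tau=3\zeta$.

For linear MDPs we may assume that the features span $\R^d$. Since they are bounded, there is a finite set of pairs whose features, together with their negatives, have a convex hull containing $\phi(x)/\sqrt2$ for every $x$. For any finite spanning set there is a distribution $(\nu_k)$ on $\Otilde(d)$ of its points $x_k$ such that $V=\sum_k\nu_k\phi(x_k)\phi(x_k)^\top$ satisfies $\phi^\top V^{-1}\phi\le2d$ on that set \citep[Section 4]{lsw2020}. By convexity, $\phi(x)^\top V^{-1}\phi(x)\le4d$ for all $x$. Let $\W(y)(x)=\phi(x)^\top V^{-1}\sum_k\nu_k\phi(x_k)y_k$. The Cauchy--Schwarz inequality gives
\[
|\W(y)(x)-\phi(x)^\top\theta|\le(\zeta+\tau)\sum_k\nu_k|\phi(x)^\top V^{-1}\phi(x_k)|\le2\sqrt d\,(\zeta+\tau).
\]
With $\tau=\zeta$, the total error is at most $\zeta+4\sqrt d\,\zeta\le5\sqrt d\,\zeta$.

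\subsection{Proof of Theorem~\ref{thm:lb}}

In (a) and (b), one state $s_+$ has reward $1$ and all other states have reward $0$. The state $s_+$ moves to a \emph{root} state with probability $1/H$ and otherwise stays put. Every other state moves to the root with probability at least $1-\zeta$ under every action. So one anchor at $s_+$ and one anchor elsewhere give an aggregation with error $\zeta$.

These MDPs are finite and unichain, so the optimality equation has a solution. Normalize $h^\star$ to vanish at the root. The equation then gives $\max h^\star=h^\star(s_+)=(1-\rho^\star)H$ and $\min h^\star\ge-\rho^\star/(1-\zeta)\ge-2\rho^\star$. Hence the span is at most $H$.

\emph{Part (a).} We adapt the tree construction of \citet{kmn2002}. Let $D=\lfloor\log(H/(6\varepsilon))/\log(1/\zeta)\rfloor$. The claim is trivial if $D=0$, so assume $D\ge1$. The states other than $s_+$ are the strings over $\A$ of length less than $D$, and the empty string is the root. At a string of length less than $D-1$, action $a$ appends $a$ with probability $\zeta$ and otherwise returns to the root.

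In the null MDP, all $A^D$ pairs at length $D-1$ return to the root, so $\rho^\star=0$. In the alternative, one of these pairs, chosen uniformly, moves instead to $s_+$ with probability $\zeta$. Consider the policy that follows the path to this pair. An excursion from the root spends at most $2$ steps in the tree and $\zeta^DH\ge6\varepsilon$ steps at $s_+$, in expectation. Hence $\rho^\star\ge6\varepsilon/(2+6\varepsilon)>2\varepsilon$.

The two experiments coincide until the chosen pair is queried. With $N$ samples this happens with probability at most $N/A^D$. Success with probability $2/3$ in both cases forces $N\ge A^D/3$, which implies the claim.

\emph{Part (b).} The states are $s_+$ and $1,\dots,n$, and the root is chosen uniformly from $\{1,\dots,n\}$. Actions have no effect, and every other numbered state moves to the root. In the null MDP the root is absorbing, so $\rho^\star=0$. In the alternative the root moves to $s_+$ with probability $\zeta$ and otherwise stays put, so $\rho^\star=\zeta H/(1+\zeta H)$. The two MDPs differ only at the root. A design of size $N$ chosen in advance includes the root with probability at most $N/n$, which is below $1/3$ for $n>3N$.

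\emph{Part (c).} We use Assouad's method. Let $n$ be the least even integer with $n\ge N^{1/(2\beta+d)}$, and divide $[0,1]^d$ into $n^d$ cubes $c$ with corners $s_c$. Fix a smooth nonzero bump $\varphi\ge0$ supported in $(0,1)^d$. For signs $\sigma\in\{\pm1\}^{n^d}$ let
\[
\mu(s)=c_0n^{-\beta}\sum_c\sigma_c\,\varphi(n(s-s_c)),
\]
with $c_0$ small enough that $\mu$ has $C^\beta$ norm at most $1/4$. The actions are $a=\pm1$ and the reward is $r(s)=\mathbf 1\{s_1>1/2\}$. The next state is uniform on $\{s_1>1/2\}$ with probability $\frac12+a\mu(s)$, and is otherwise uniform on the other half. This MDP is $(\beta,2)$-smooth.

For $h^\star=r+|\mu|$ we have $Ph^\star(s,a)=\frac12+a\mu(s)+\int|\mu|$. So $h^\star$ solves the optimality equation and has span at most $2$, and playing the wrong sign at $s$ loses $2|\mu(s)|$. After the first step the state has density at least $1/2$. Hence every stationary $\pi$ satisfies
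\[
\rho^\star-\rho^\pi\ge\sum_c\int_c|\mu(s)|\,\pi(-\sigma_c\mid s)\,ds .
\]

Let $\mathbb P_\sigma$ be the law of the data, and let $\sigma^c$ be $\sigma$ with the sign at $c$ flipped. Only queries in the cube $c$ contribute to $\mathrm{KL}(\mathbb P_\sigma\Vert\mathbb P_{\sigma^c})$, and each contributes $O(c_0^2n^{-2\beta})$. The average of this divergence over $c$ is thus $O(c_0^2Nn^{-2\beta-d})$, which is at most $1/2$ for small $c_0$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/2$.

A stand-alone policy depends on $\sigma$ only through the data, and its losses in the cube $c$ under $\sigma$ and under $\sigma^c$ sum to $\int_c|\mu|$. Averaging over $\sigma$, its expected suboptimality is therefore at least $\frac14\int|\mu|=\Omega(n^{-\beta})=\Omega(N^{-1/(2+d/\beta)})$. \qed

\end{document}
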